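\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\pf}{\noindent\textit{Proof:}~}

\begin{document}

\begin{center}
{\Large \textbf{Noncommutative Sums in 3-Space:\\ Matrix Multiplication over Groups and Monoids}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
On a 3-dimensional mesh, $n\times n$ matrices can be multiplied in $O(n^{3/4})$ time if their addition $\oplus$ is merely associative, and in $O(n^{2/3})$ time over a ring.
We ask what happens when $\oplus$ has inverses but does not commute.
Inverses alone do not help: for groups with a free subgroup of rank 2, algorithms that treat the elements as black boxes need $\Omega(n^3)$ operations and $\Omega(n^{3/4})$ time.
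However, for a fixed finite nilpotent group of class $c\geq 2$, and entries from fixed finite alphabets, the product can be computed serially in $n^{2+\sqrt{1-1/c}+o(1)}$ time.
That algorithm uses thin matrix products, which we show are expensive in 3-space, and a different one takes $\Ot(n^{3/4-1/(6(3^c-1))})$ time on the mesh.
Assuming the Orthogonal Vectors conjecture, no other finite group allows a polynomial improvement, either serially or on the mesh.
The classification extends to a class of finite monoids that includes all unions of groups.
\end{abstract}

\section{Introduction}

Our subject is the algebra that a matrix product needs in order to be computed quickly when data occupies volume and moves at bounded speed.
Stout~\cite{Stout} considered products
$$C(i,j)=\bigoplus_{k=0}^{n-1} A(i,k)\otimes B(k,j)$$
on a 3-dimensional mesh.
If $\oplus$ is only assumed to be associative then his algorithm takes $\Theta(n^{3/4})$ time, which is optimal under his assumption that $\Omega(n^3)$ operations are required.
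Over a ring the time drops to $\Theta(n^{2/3})$, and he credits the difference to the inverse of $\oplus$.

Addition in a ring is also commutative, while his general $\oplus$ need not be.
This suggests a question: \emph{what if $\oplus$ has inverses, but the order of the terms matters?}
For example, each row of $A$ might be a list of permutations or rotations, each column of $B$ might select some of the positions, and $C(i,j)$ is then the composition of the selected items.
Which groups allow one to beat $n^{3}$ serially, and which allow one to beat $n^{3/4}$ in 3-space?

A few related cases are known in the serial setting.
If $\oplus$ is finite and commutative then it suffices to count how often each term occurs, so the problem reduces to ring multiplication no matter what $\otimes$ is~\cite{RH}.
Finding the smallest witnesses of a Boolean product involves a noncommutative $\oplus$, and is done in subcubic time by cutting the range of $k$ into blocks~\cite{CKL}.
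Chan, Vassilevska Williams and Xu~\cite{CVX} showed that deciding, for all $i$ and $j$, whether every color has a witness takes $n^{3-o(1)}$ time under the Orthogonal Vectors (OV) conjecture.
Nilpotency is known to be a dividing line for programs over groups~\cite{BST} and for multiparty communication~\cite{RTT}.
We know of no earlier truly subcubic algorithm when $\oplus$ is a nonabelian group.
(The group-theoretic method of Cohn and Umans~\cite{CU} has a different purpose, using groups to multiply matrices over a field.)

Assumptions of cubic time deserve caution.
The $(\min,+)$ product of polynomially bounded integers was recently shown to be truly subcubic~\cite{AV}, and several other hypotheses fell in 2026, including the Strong Exponential Time Hypothesis, which had been a main reason to believe the OV conjecture (see the account in~\cite{Unified}).
As far as we know the OV conjecture itself is still open.
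Our algorithms, and our lower bound for black-box groups, use no unproved hypothesis.

Here we show that inverses do not suffice, that for finite groups nilpotency does, and that a speedup for any other finite group would refute the OV conjecture.
See Table~\ref{tab:results}.
The serial algorithm for nilpotent groups loses all of its advantage when its matrix products are done in 3-space, so there we sort the terms by how their indices cluster and use a different block length for each pattern.
Section~\ref{sec:monoid} treats operations without inverses, and shows in particular that every finite, associative, idempotent $\oplus$ beats $n^{3/4}$.

\begin{table}
\begin{center}
\begin{tabular}{|l|c|c|c|} \hline
$\oplus$ & Serial & 3-d mesh & Source\\ \hline
finite, commutative & as for rings & $O(n^{2/3})$ & \cite{RH,Stout}\\ \hline
finite nilpotent group, & $n^{2+\sqrt{1-1/c}+o(1)}$ & $\Ot\big(n^{\frac34-\frac{1}{6(3^c-1)}}\big)$ & Thms.~\ref{thm:serial}, \ref{thm:mesh}\\
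class $c\geq2$ & & & \\ \hline
any other finite group$^*$ & not $O(n^{3-\epsilon})$ & not $O(n^{3/4-\epsilon})$ & Cor.~\ref{cor:groups}\\ \hline
group with a free & $\Theta(n^3)$ & $\Theta(n^{3/4})$ & Thm.~\ref{thm:free}\\
subgroup of rank 2$^\dagger$ & & & \\ \hline
\end{tabular}

\medskip
$^*$ for a suitable $\otimes$, assuming the OV conjecture\\
$^\dagger$ power product, black-box algorithms
\caption{Time to multiply $n\times n$ matrices}\label{tab:results}
\end{center}
\hrulefill
\end{table}

\section{Mesh Model}\label{sec:model}

We use the model of~\cite{Stout}.
Processors form a cube, know $n$ and their coordinates, and hold a fixed number of words of $O(\log n)$ bits.
A word operation, or sending a word to a neighbor, takes one step.
The \textit{size} of the mesh is its number of processors.
Except in Proposition~\ref{prop:thin}, the input and output are in a corner subcube of size $O(n^2)$.
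A run of $T$ steps involves only the processors within distance $T$ of that subcube, and hence can be simulated serially with
\begin{equation}\label{eq:work}
O\big(T\,(n^{2/3}+T)^3\big)
\end{equation}
operations.
Thus time $O(n^{3/4-\epsilon})$ on a mesh of any size implies serial time $O(n^{3-\epsilon'})$ for some $\epsilon'>0$.

$\Ot$ hides powers of $\log n$.
Within algorithms we let a processor hold $\Ot(1)$ words, since it can be replaced by a subcube of $\Ot(1)$ ordinary processors.

From now on $\oplus$ is written multiplicatively, with identity 1, and the terms are multiplied in increasing order of $k$.
For a fixed finite monoid $M$, an \textit{$M$-product} is a matrix product in which the entries of $A$ and $B$ come from fixed finite alphabets and $\otimes$ is a fixed function with values in $M$.
No distributive law is assumed, and implied constants depend on $M$ and $\otimes$.
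Matrices can be padded with a new symbol whose terms are 1.

For any group $G$, the \textit{power product} has $A(i,k)\in G$, $B(k,j)\in\{0,\ldots,n-1\}$, and $g\otimes b=g^b$.
The \textit{subset product} is the case where $B$ has entries 0 and 1, and it makes sense for monoids as well.

Let $[x,y]=x^{-1}y^{-1}xy$, $\gamma_1G=G$, and $\gamma_{r+1}G=[\gamma_rG,G]$.
The group is \textit{nilpotent of class at most $c$} if $\gamma_{c+1}G=\{1\}$.
Every finite $p$-group is nilpotent, the quaternion group has class 2, and the smallest group that is not nilpotent is $S_3$.

\subsection{Previous Results Used}

\noindent
\textbf{Data Movement:~~}
A mesh of size $N$ can sort $N$ words in $O(N^{1/3})$ time~\cite{TK}.
Consequently it can do a \textit{concurrent read}, in which each processor obtains a word from any processor it names, in the same time.
\bigskip

\noindent
\textbf{Multiplication on the Mesh:~~}
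For associative $\oplus$, a mesh of size $n^{9/4}$ multiplies $n\times n$ matrices in $O(n^{3/4})$ time.
Over a ring, a mesh of size $n^2$ does so in $O(n^{2/3})$ time~\cite[Theorems 1 and 2]{Stout}.
\bigskip

\noindent
\textbf{Rectangular Multiplication:~~}
For fixed $x\geq 1/2$, an $n\times n^x$ matrix and an $n^x\times n$ matrix over a field of characteristic 0 can be multiplied with $n^{1+x+1/(4x)+o(1)}$ operations~\cite[Corollary 1.2]{Uz}.
This extends the bound $\omega\leq 9/4$ of~\cite{OpenAI}.
After clearing denominators in the recursive scheme, 0/1 matrices require only integers of $O(\log n)$ bits.
This result is used only in Theorem~\ref{thm:serial}.
\bigskip

\noindent
\textbf{Magnus Expansion:~~}
Let $F$ be the free group on a finite set $\Sigma$.
Sending $\sigma\in\Sigma$ to $1+x_\sigma$ defines a homomorphism $\mu$ from $F$ to the units of the ring of integer power series in noncommuting variables $x_\sigma$.
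An element $v$ is in $\gamma_rF$ if and only if $\mu(v)-1$ has no terms of degree less than $r$~\cite[Chapter 5]{MKS}.

\section{Groups}

\subsection{Inverses Are Not Enough}

A \textit{black-box} algorithm stores a group element in one word, which it can copy, move, and test for equality.
Starting with 1 and the entries of $A$, it creates elements only by the \textit{group operations} $xy$, $x^{-1}$, and $x^b$, where $b$ is an integer of $O(\log n)$ bits.
Each takes unit time.
Computation on $B$ is unrestricted.

If $G$ is abelian then the power product is bilinear over the integers, and algorithms such as Strassen's are black-box algorithms.
They gain by mixing different rows of $A$ and later canceling the unwanted parts.
In a free group this cannot save a single operation.
The reason is similar to the additivity of Delzant's presentation invariant over free products~\cite{Delzant}, and the bound for one row is the usual counting argument for addition chains~\cite{Pippenger}.

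\begin{theorem}\label{thm:free}
Let $G$ have a free subgroup of rank 2, as does the group of rotations of 3-space.
Any black-box algorithm for the power product over $G$ uses $\Omega(n^3)$ group operations in the worst case.
The optimal time for such an algorithm, over 3-d meshes of all sizes, is $\Theta(n^{3/4})$.
\end{theorem}
\pf
$G$ has a free subgroup $F$ of rank $n^2$.
Let the entries of $A$ be a basis of $F$, and let $F_i$ be generated by row $i$.
Then $F$ is the free product of the $F_i$, so each element is uniquely a product of \textit{syllables}: nonidentity elements of the $F_i$, where adjacent syllables come from different factors.

Consider any sequence of group operations that produces $C$.
Let $K$ consist of the syllables of all elements obtained so far, along with their inverses.
We claim that an operation adds at most one pair $z,z^{-1}$ to $K$, where for some $i$ the element $z$ is obtained by one group operation from members of $K\cap F_i$.

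Inversion adds nothing.
In a product $xy$, some syllables at the junction cancel completely, and then at most one pair merges into a new syllable.
For $x^b$ we may assume $b\geq1$ and $x\neq 1$.
Write the sequence of syllables of $x$ as $p\,y_1\cdots y_r\,p^{-1}$ with $p$ as long as possible, so $r\geq 1$.
If $r=1$ then the only possible new syllable is $y_1^b$.
Otherwise $y_ry_1\neq1$, and the only possible new syllable is $y_ry_1$, which arises when these two are in the same factor.
This proves the claim.

Let $L_i$ be the number of pairs added in $F_i$, so there are at least $\sum_iL_i$ operations.
Each $C(i,j)$ is either 1 or a single syllable in $F_i$.
Hence a program of $L_i$ steps, with free inversions, computes row $i$ of $C$ from row $i$ of $A$.
This program determines $B$, since the entries of $B$ are the exponents in the reduced words $C(i,j)$.

There is a constant $\kappa\geq1$ such that, in a program of at most $n^2$ steps, each step and each of the $n$ outputs can be specified in at most $n^\kappa$ ways.
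Thus programs of at most $n^2/(2\kappa)-n$ steps account for at most $n^{n^2/2}$ of the $n^{n^2}$ matrices $B$.
For any other $B$, every $L_i$ is $\Omega(n^2)$.

By~(\ref{eq:work}) the time on a mesh is $\Omega(n^{3/4})$, which the general algorithm of~\cite{Stout} attains.
$\Box$

\subsection{Nilpotent Groups, Serially}

Given 0/1 matrices $X_1,\ldots,X_d$ and $Y_1,\ldots,Y_d$, their \textit{ordered sum of degree $d$} is the integer matrix with entries
\begin{equation}\label{eq:ordered}
\sum_{k_1<\cdots<k_d}~\prod_{s=1}^d X_s(i,k_s)\,Y_s(k_s,j).
\end{equation}
Degree 1 is ordinary matrix multiplication.
The following is an algorithmic form of the known connection between nilpotent groups and counting subwords~\cite{Therien}.

\begin{lemma}\label{lem:magnus}
If $G$ is finite and nilpotent of class at most $c$, then a $G$-product can be obtained from $O(1)$ ordered sums of degree at most $c$, using $O(1)$ additional word operations per entry.
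\end{lemma}
\pf
Let $\Sigma$ be the set of pairs of input symbols, $F$ the free group on $\Sigma$, and $\varphi:F\to G$ the homomorphism with $\varphi(a,b)=a\otimes b$.
Then $C(i,j)=\varphi(w)$, where letter $k$ of the word $w$ is $(A(i,k),B(k,j))$.
Truncate all series above degree $c$.
The coefficient of $x_{(a_1,b_1)}\cdots x_{(a_d,b_d)}$ in $\mu(w)$ is~(\ref{eq:ordered}), where $X_s$ marks the entries of $A$ equal to $a_s$ and $Y_s$ marks the entries of $B$ equal to $b_s$.
It remains to find $\varphi(w)$ from $\mu(w)$.

For $r\leq c$, taking the degree $r$ part of $\mu$ is a homomorphism from $\gamma_rF$ to a free abelian group of finite rank, with kernel $\gamma_{r+1}F$.
Fix $z_1,\ldots,z_m\in\gamma_rF$ that map to a basis of its image.
Given $\mu(v)$ for some $v\in\gamma_rF$, a fixed rational linear map yields the integers $e_s$ such that $v=z_1^{e_1}\cdots z_m^{e_m}v'$ with $v'\in\gamma_{r+1}F$.
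The binomial series for $\mu(z_s)^{-e_s}$ then give $\mu(v')$.
Do this for $r=1,\ldots,c$, starting with $v=w$.
The last remainder is in the kernel of $\varphi$, so $\varphi(w)$ is a product of $O(1)$ known powers, whose exponents can be reduced modulo $|G|$.
All numbers involved are polynomial in $n$.
$\Box$

\begin{theorem}\label{thm:serial}
If $G$ is a finite nilpotent group of class $c\geq2$, then any $G$-product can be computed in $n^{2+\sqrt{1-1/c}+o(1)}$ serial time.
\end{theorem}
\pf
Let $x=1/(2\sqrt{1-1/c})$, so $1/2\leq x<1$.
Cut the range of $k$ into blocks of length $S=\lfloor n^{x/c}\rfloor$.
Within one block,~(\ref{eq:ordered}) is an ordinary matrix product whose inner index is the tuple $(k_1,\ldots,k_d)$, and there are at most $S^c\leq n^x$ tuples.
Use Lemma~\ref{lem:magnus} to find the $G$-product of each block, and multiply these entrywise in order.
The exponent of the total time is
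$$\Big(1-\frac xc\Big)+\Big(1+x+\frac1{4x}\Big)=2+\sqrt{1-1/c}\,. \qquad\Box$$

\subsection{Nilpotent Groups in 3-Space}

The serial algorithm works because an entry of a thin product costs very little, even when the inner dimension $r$ is a power of $n$.
This fails in 3-space.
Tiling by $r\times r$ ring products uses $O(r^{2/3})$ processor-steps per entry, and a partitioning argument in the style of Hong and Kung~\cite{HK} shows that this is optimal.

\begin{proposition}\label{prop:thin}
Let $r\leq n$, and let $p>n$ be a prime of $O(\log n)$ bits.
Suppose a deterministic mesh of size $P$ computes $K$ products of arbitrary $n\times r$ and $r\times n$ matrices modulo $p$ in $T\geq r^{2/3}$ steps, with each output entry appearing at a place and time independent of the data.
Then $PT=\Omega(Kn^2r^{2/3})$, no matter how the input is initially stored.
\end{proposition}
\pf
Call a set of output entries \textit{free} if it can take every combination of values.
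In one product, a set with at most $r$ entries per row is free, as can be seen by making the right factor a Vandermonde matrix.
The same holds for columns.

Take $m$ entries of one product, and call a row heavy if it contains at least $r$ of them.
If there are at least $r$ heavy rows then $r^2$ of the entries form a free set.
Otherwise the entries in heavy rows form a free set, and so do the others.
Hence there is a free subset of size at least $\min(m/2,r^2)$.
The products have independent inputs, so this also holds for $m$ entries taken from several of them.
In particular, $P=\Omega(r^2)$.

The proposition is trivial for bounded $r$.
Otherwise cut space and time into $O(PT/\ell^4)$ boxes of side $\ell=\lfloor\eta r^{2/3}\rfloor$, where $\eta$ is a small constant.
Everything in a box is determined by the $O(\ell^3)$ words that are there initially or enter through its surface.
Thus a box producing $m$ entries has $\min(m/2,r^2)=O(\ell^3)$, which for small $\eta$ forces $m=O(\ell^3)$.
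Therefore $Kn^2=O(PT/\ell)$.
$\Box$
\smallskip

With general-purpose multiplication, a block of length $S$ in Theorem~\ref{thm:serial} would thus cost about $S^{2c/3}$ per entry, which is worse than the naive cost $S$.
We need blocks whose inner dimension is well below $S^{3/2}$.
First we give a schedule for moving the blocks, an extension of the recursion used for general multiplication in~\cite{Stout}.
An interval is \textit{dyadic} if it has the form $[a2^h,(a+1)2^h)$.

\begin{lemma}\label{lem:schedule}
Let $n$, $R$, $S$, $q$ be powers of 8, with $S\leq R\leq n$ and $q\leq n/S$.
Suppose each pair $(i,j)$ and dyadic interval $I\subseteq[0,n)$ of length at least $S$ has a summary $F_I(i,j)$ of $O(1)$ words, such that
\begin{enumerate}
\item if $|I|=S$, then a mesh of size $R^2$ can compute $F_I$ on an $R\times R$ tile of pairs in time $\tau\geq R^{2/3}$, given the corresponding $R\times S$ and $S\times R$ pieces of the input matrices and $O(1)$ extra input words per pair;
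\item if $|I|>S$, then $F_I(i,j)$ can be computed in constant time from the summaries of $(i,j)$ for the two halves of $I$.
\end{enumerate}
Then a mesh of size $\Ot(qn^2)$ can compute $F_{[0,n)}$ in time $\Ot\big(n\tau/(qS)+(qn^2)^{1/3}\big)$.
\end{lemma}
\pf
An $(m,\ell)$ task is to compute $F_I$ on an $m\times m$ tile using a cube of size $m^2$, where $|I|=\ell$, $S\leq\ell\leq m$, and $m\geq R$.
Its data has $O(m^2)$ words.
If $m=R$, process the $\ell/S$ blocks of $I$ one at a time, combining two halves as soon as both are known.
If $m>R$, divide the cube into 64 subcubes, one for each $\frac m8\times\frac m8$ tile.
When $\ell<m$ each subcube does one $(m/8,\ell)$ task, and when $\ell=m$ each does eight $(m/8,m/8)$ tasks in succession.
Distributing their data and combining their results takes $O(m^{2/3})$ time.
The recursion uses $O(\log n)$ words per processor.

Let $\ell_0=n/q$.
Divide the mesh into $q$ cubes and give each an $(n,\ell_0)$ task.
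Sending out the input and combining the $q$ results takes $\Ot((qn^2)^{1/3})$ time.
Each processor works on $\ell_0/S$ blocks, taking $O(\ell_0\tau/S)$ time.
It takes part in $\max(1,\ell_0/m)$ tasks of tile size $m$, so the remaining data movement takes time
$$\sum_m O\big(\max(1,\ell_0/m)\,m^{2/3}\big)=O\big(n^{2/3}+\ell_0R^{-1/3}\big),$$
where $m$ ranges over the powers of 8 from $R$ to $n$.
Finally, $R^{-1/3}\leq\tau/R\leq\tau/S$.
$\Box$

\begin{figure}[t]
\noindent Ordered sum of degree $d\leq c$, with $D=n^\delta$.
See the text for gaps and types.
\smallskip

\noindent For each type:
\begin{enumerate}
\item Find the least $t\geq1$ such that fewer than $t$ gaps are at most $D^{3^t}$, and let $S=D^{3^t}$.
\item Cut the $d$ positions into clusters at the gaps larger than $S$.
\item Sum each cluster over each block of length $S$, using ring multiplication in subcubes.
\item Combine the blocks using~(\ref{eq:combine}).
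\end{enumerate}
Steps 3 and 4 are interleaved as in Lemma~\ref{lem:schedule}. Add the results for all types.

\begin{center}Algorithm A: Ordered sums in 3-space\end{center}
\hrulefill
\end{figure}

\begin{theorem}\label{thm:mesh}
Let $G$ be a finite nilpotent group of class at most $c$, where $c\geq 1$, and let $\delta=2/(3^{c+1}-3)$.
For any $2\leq\alpha\leq\frac34(3-\delta)$, a 3-d mesh of size $\Ot(n^\alpha)$ can compute any $G$-product in $\Ot(n^{3-\delta-\alpha})$ time.
For the largest $\alpha$ the time is $\Ot(n^{3/4-1/(6(3^c-1))})$.
\end{theorem}
\pf
By Lemma~\ref{lem:magnus} it suffices to compute an ordered sum of degree $d\leq c$, which we do with Algorithm A.
Increasing $n$ by a constant factor, assume that $n=D^{(3^{c+1}-3)/2}$ with $D$ a power of 8.
Thus $D=n^\delta$.

The \textit{gap} between indices $k<k'$ is the length of the shortest dyadic interval containing both.
The \textit{type} of $k_1<\cdots<k_d$ is the sequence of $d-1$ gaps between consecutive indices.
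There are $\Ot(1)$ types, so fix one and restrict the sum to it.

Choose $t$ and $S$ as in step 1.
Since there are only $d-1$ gaps, $t\leq d$.
Call a gap \textit{short} if it is at most $S$, and \textit{long} otherwise.
There are at most $t-1$ short gaps.
By the minimality of $t$, for each $u<t$ the $u$th smallest gap is at most $D^{3^u}$.
Hence the product of the short gaps is at most $D^{(3^t-3)/2}$.
Let
$$R=S\cdot D^{(3^t-3)/2}=D^{(3^{t+1}-3)/2}.$$
Then $S\leq R\leq n$ and $R^{2/3}=S/D$.

Cut the positions $1,\ldots,d$ at the long gaps, forming clusters $1,\ldots,r$.
For $a\leq b$, let $F_I^{a,b}(i,j)$ be the sum of $\prod_sX_s(i,k_s)Y_s(k_s,j)$, where $s$ ranges over the positions in clusters $a,\ldots,b$, and the sum is over increasing indices $k_s\in I$ with the prescribed gaps.
These $O(1)$ integers form the summary $F_I(i,j)$, and the desired result is $F_{[0,n)}^{1,r}$.

Suppose $|I|=S$.
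No long gap fits in $I$, so $F_I^{a,b}=0$ when $a<b$.
In a single cluster there are at most $S$ choices for the first index, and at most $g$ choices for an index that follows a gap $g$.
Thus there are at most $R$ tuples, and on an $R\times R$ tile $F_I^{a,a}$ is a product of two $R\times R$ matrices of zeros and ones.
To form them, each processor decodes its inner index as a sequence of these choices.
It uses 0 if they do not give a valid tuple, and otherwise obtains its entry by $O(1)$ concurrent reads.
Ring multiplication now gives condition 1 of Lemma~\ref{lem:schedule}, with $\tau=O(R^{2/3})=O(S/D)$.

Suppose $|I|>S$, with left half $I'$ and right half $I''$.
A tuple meeting both halves has exactly one consecutive pair that straddles the middle.
The gap of any such pair is $|I|$, which is long.
Therefore, entrywise,
\begin{equation}\label{eq:combine}
F_I^{a,b}=F_{I'}^{a,b}+F_{I''}^{a,b}+\sum_x F_{I'}^{a,x}\,F_{I''}^{x+1,b},
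\end{equation}
where the sum is over those $a\leq x<b$ for which the gap after cluster $x$ is $|I|$.
This is condition 2.

Let $q$ be the largest power of 8 not exceeding $n^{\alpha-2}$.
Since $D\leq n^{1/3}$ and $S\leq Dn^{2/3}$,
$$q\leq (n^{1/3}/D)^{3/4}\leq n^{1/3}/D\leq n/S.$$
Lemma~\ref{lem:schedule} gives time $\Ot(n^{3-\delta-\alpha}+n^{\alpha/3})$, and the first term dominates in the stated range.
$\Box$
\smallskip

For $c=1$ the exponent is $2/3$, as it is for rings.
For the quaternion group it is $35/48$.

\subsection{Other Finite Groups}\label{sec:ov}

In the OV problem one is given two lists of $N$ vectors in $\{0,1\}^\Delta$, and must decide whether some $u$ in the first and $v$ in the second have $u_lv_l=0$ for all $l$.
We use the weaker, moderate-dimension, form of the \textit{OV conjecture}~\cite{GIKW}: there are no $\epsilon,\beta>0$ for which a randomized algorithm solves OV with $\Delta\leq N^\beta$ in $O(N^{2-\epsilon})$ time.
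The reduction below uses commutators to compute AND, as in~\cite{Barrington,BST}, and the probabilistic polynomials of Razborov and Smolensky, which were applied to OV in~\cite{AWY}.

\begin{theorem}\label{thm:ov}
Let $G$ be a finite group that is not nilpotent.
If the subset product over $G$ can be computed in $O(n^{3-\epsilon})$ serial time for some $\epsilon>0$, then the OV conjecture is false.
\end{theorem}
\pf
Assume $\epsilon\leq 1$.
Let $h$ be a constant to be chosen later, and let $m=\lceil(3\log_2N)/h\rceil$.

Let $Z$ be the last term of the upper central series of $G$.
Then $G/Z$ is nontrivial and has trivial center.
Since $G$ is generated by its elements of prime power order, one of them is outside $Z$, and for every $y\notin Z$ one of them, $g$, has $[y,g]\notin Z$.
Thus we can successively pick $g_1,\ldots,g_m$ of prime power order such that
$$z=[\ldots[[g_1,g_2],g_3],\ldots,g_m]\neq1.$$
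Written out, this is a word of $O(2^m)$ letters $g_t^{\pm1}$.
Its value becomes 1 if, for some $t$, all occurrences of $g_t$ are replaced by 1.

For each $t$ independently, let $p^a$ be the order of $g_t$ and choose $h$ linear forms $L_1,\ldots,L_h$ in the $\Delta$ quantities $u_lv_l$, with coefficients independent and uniform in $\{0,\ldots,p-1\}$.
Let
$$P_t(u,v)=\Big(\prod_{s=1}^h\big(1-L_s^{\,p-1}\big)\Big)^{p^a}.$$
Modulo $p^a$, this is 1 if every $L_s$ is divisible by $p$, and is 0 otherwise.
Hence $g_t^{P_t}=g_t$ if $u$ and $v$ are orthogonal, and if they are not then $g_t^{P_t}=1$ with probability at least $1-2^{-h}$.

Expanding $P_t$ gives at most $(\Delta+1)^{h|G|^2}$ terms of the form $e_Ju_Jv_J$, where $e_J$ is an integer, $u_J=\prod_{l\in J}u_l$, and $v_J=\prod_{l\in J}v_l$.
Thus $g_t^{\pm P_t}=\prod_J(g_t^{\pm e_Ju_J})^{v_J}$.
Substitute these products for the letters of the commutator.
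This yields sequences $x(u)\in G^\lambda$ and $y(v)\in\{0,1\}^\lambda$, where
$$\lambda=O\big(N^{3/h}(\Delta+1)^{h|G|^2}\big),$$
such that $\prod_kx(u)_k^{\,y(v)_k}$ is $z$ for an orthogonal pair, and for any other pair is 1 with probability at least $1-N^{-3}$.
With probability at least $1-1/N$ it is correct for all pairs.
Choose $h$ large and then $\beta$ small, so that for $\Delta\leq N^\beta$ both $\lambda$ and the time to construct one sequence are $O(N^{\epsilon/3})$.

Assume $N$ is a cube, let $n=N^{2/3}$, and divide each list into $N^{1/3}$ parts of $n$ vectors.
Give each of the $n$ pairs of parts its own $\lambda$ consecutive values of $k$.
At those positions, row $i$ of $A$ holds $x(u)$ for the $i$th vector of the first part, and column $j$ of $B$ holds $y(v)$ for the $j$th vector of the second.
Delete each pair of parts independently with probability $1/2$.
If the sequences are correct then $C(i,j)=z^s$, where $s$ counts the retained orthogonal pairs at position $(i,j)$.
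If there is no orthogonal pair then all entries are 1.
If there is one, then its entry differs from 1 with probability at least $1/2$, since deleting its pair of parts changes that entry by a factor $z$.

The inner dimension is at most $\lambda n$, so $C$ can be obtained from $\lambda$ square products.
The time is $O(N^{\epsilon/3}n^{3-\epsilon})=O(N^{2-\epsilon/3})$, and a constant number of repetitions reduces the error.
$\Box$
\smallskip

Combining this with Theorem~\ref{thm:mesh} and~(\ref{eq:work}) gives:

\begin{corollary}\label{cor:groups}
Assuming the OV conjecture, the following are equivalent for a finite group $G$:
$G$ is nilpotent;
every $G$-product can be computed in $O(n^{3-\epsilon})$ serial time for some $\epsilon>0$;
every $G$-product can be computed in $O(n^{3/4-\epsilon})$ time on a 3-d mesh for some $\epsilon>0$. $\Box$
\end{corollary}

\section{Monoids}\label{sec:monoid}

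For an idempotent $e$ of a finite monoid $M$, let $T_e=\{m: e\in MmM\}$ be the set of its factors.
A factor of a member of $T_e$ is also in $T_e$.
The monoid is in the class \textbf{DS} if every $T_e$ is closed under multiplication.
This class contains the finite commutative monoids and all finite monoids that are unions of groups~\cite{Almeida}.

For $M$ in \textbf{DS}, the set $H_e=eT_ee$ is a group with identity $e$, since its members are exactly the factors of the identity in the finite monoid $eMe$.
Call $M$ \textit{tame} if, for every idempotent $e$, the group $H_e$ is nilpotent and $m\mapsto eme$ is a homomorphism from $T_e$ to $H_e$.
For example, if every element is idempotent then $M$ is a union of trivial groups, and is tame.

The homomorphism condition also appears in Tesson and Th\'erien's classification of communication complexity~\cite{TT}, and the scan below is in the spirit of their protocols.
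We use the standard stability property of finite monoids: if $v\in M\,av\,M$ then $v\in M\,av$.

\begin{theorem}\label{thm:monoid}
Let $M$ be a finite monoid in \textbf{DS}.
If $M$ is tame and every $H_e$ has class at most $c$, where $c\geq1$, then a 3-d mesh of size $\Ot(n^{9/4})$ can compute any $M$-product in $\Ot(n^{3/4-\delta/52})$ time, where $\delta=2/(3^{c+1}-3)$.
If $M$ is not tame, then computing its subset product in $O(n^{3-\epsilon})$ serial time, or $O(n^{3/4-\epsilon})$ mesh time, for some $\epsilon>0$ would refute the OV conjecture.
\end{theorem}
\pf
Suppose $M$ is tame.
We first show that the product of a word over $M$ is determined by $O(1)$ adaptive queries of three kinds:
\begin{enumerate}
\item read one letter;
\item find the first, or last, position of an interval whose letter is outside $T_e$;
\item for an interval whose letters $m$ are all in $T_e$, find the product of the elements $eme$.
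\end{enumerate}

Let $\rho(x)=|MxM|$.
An \textit{$r$-scan} of an interval finds the shortest nonempty prefix whose product has $\rho<r$, or the entire interval if there is none, along with its product.
A reverse $r$-scan does the same for suffixes.
A 1-scan gives the product of the word.
We construct scans by downward induction on $r$, and by symmetry need only describe the forward ones.
For $r>|M|$ just read the first letter.

For $r\leq|M|$, maintain a prefix with product $x$, where $\rho(x)\geq r$, starting with the empty prefix.
Let $e$ be an idempotent in the minimal ideal of the submonoid $\{m:xm=x\}$.
Then, for all $u\in M$,
\begin{equation}\label{eq:stay}
x\in xuM \quad\Longleftrightarrow\quad u\in T_e .
\end{equation}
Indeed, if $xuw=x$ then $uw$ is in that submonoid, and hence is a factor of $e$.
Conversely, if $u\in T_e$ then $xue=x(eue)$, and $eue$ has an inverse in $H_e$.

Use a query to find the maximal run $U$ of letters in $T_e$ that follows the prefix, and let $u$ denote its product.
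By~(\ref{eq:stay}), $\rho$ does not change as the prefix is extended through $U$.
To find $xu$, apply a reverse $(r+1)$-scan to $U$.
Either it returns all of $U$, and we know $u$, or $U=U'V$ and we know the product $v$ of $V$, with $\rho(v)\leq r$.

In the latter case, $v\in T_e$ gives $MeM\subseteq MvM$, while $x=xe$ gives $\rho(e)\geq r$.
Thus $MeM=MvM$.
Since $ev\in T_e$, we have $v\in M\,ev\,M$, and so $v=yev$ for some $y$.
This $y$ is a factor of $v$, hence is in $T_e$, and can be found by table lookup.
If $u'$ is the product of $U'$, then
$$xu=x\,(eu'ye)\,v=x\,(eu'e)(eye)\,v,$$
and $eu'e$ is given by a query of the third kind.

If the interval is not exhausted, read the next letter $m\notin T_e$.
Stop if $\rho(xum)<r$, and otherwise repeat with $xum$ in place of $x$.
Since $um\notin T_e$,~(\ref{eq:stay}) shows that $xumM$ is a proper subset of $xM$.
Hence there are at most $|M|$ repetitions, which completes the induction.

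It remains to answer one query for each of the $n^2$ pairs $(i,j)$ simultaneously.
Pad so that $n=S^{13}$ with $S$ a power of 8, and use Lemma~\ref{lem:schedule} with $R=S$, where the extra input of a pair is its query.
The summary for $I$ concerns the blocks of length $S$ in $I$ that lie entirely within the query interval.
For the third kind of query it is their product in $H_e$.
For the second kind it is the first and last of them containing a letter outside $T_e$.

On an $S\times S$ tile, compute the needed values of a block for every $e$.
For the products use Theorem~\ref{thm:mesh} with $\alpha=2$, replacing a letter $m$ by $eme$ if $m\in T_e$ and by $e$ otherwise.
To count the letters outside $T_e$ use ring multiplication.
Thus $\tau=\Ot(S^{1-\delta})$.
With $q=\Theta(n^{1/4}S^{-3\delta/4})$ the time is $\Ot(n^{3/4}S^{-\delta/4})=\Ot(n^{3/4-\delta/52})$.

Each pair finishes by reading $O(S)$ letters, namely those in the partial blocks at the ends of its interval and in the block that was found.
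These concurrent reads take $O(Sn^{2/3})=O(n^{3/4-1/156})$ time, which is within the bound because $\delta\leq1/3$.

Now suppose $M$ is not tame.
If some $H_e$ is not nilpotent then Theorem~\ref{thm:ov} applies, after multiplying each output by $e$.
Otherwise there are an idempotent $e$ and $a,b\in T_e$ with $eabe\neq(eae)(ebe)$.
Let $g$ be the inverse of $(eae)(ebe)$ in $H_e$.
For vectors $u$ and $v$, the product
$$(ea)\,(e^{u_1})^{v_1}\cdots(e^{u_\Delta})^{v_\Delta}\,(beg)$$
is $z=(eabe)g\neq e$ if they are orthogonal, and is $e$ if they are not.
This gives sequences $x(u)$ and $y(v)$ of length $\Delta+2$, and the last two paragraphs of the proof of Theorem~\ref{thm:ov} apply in the group $H_e$.
The claim for meshes follows from~(\ref{eq:work}).
$\Box$

\section{Final Remarks}

In 2-space the distinctions made here are invisible, since the systolic algorithm takes $O(n)$ time for every associative $\oplus$ and this already matches the diameter of the input.
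In 3-space the algebra matters, though not in quite the same way as it does serially.
Improvements in rectangular multiplication lower the exponent in Theorem~\ref{thm:serial}, while Proposition~\ref{prop:thin} shows that they cannot lower the cost of the general-purpose products used in Algorithm A.

We have not shown that the exponents for nilpotent groups are optimal.
The serial saving is about $1/(2c)$, but the saving in 3-space is exponentially small in $c$.
Can the latter be made polynomial in $1/c$?
The matrices in Algorithm A have special structure, which Proposition~\ref{prop:thin} does not take into account.
We do not even know whether the subset product over some nonabelian group can be computed in $O(n^{2/3})$ time.

For finite groups that are not nilpotent our lower bound is conditional.
Theorem~\ref{thm:free} does not apply to them, nor to infinite solvable groups such as the group of maps $x\mapsto ax+b$.
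Finally, the classification remains open for monoids outside \textbf{DS}.

\end{document}
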